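\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsfonts,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\eps}{\epsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\SW}{\mathrm{SW}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}

\title{A Short Proof that Private Public Counters Suffice\\ for Sequential Resource Sharing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Players who take turns choosing among shared resources can waste almost all of the available value if they cannot see what has already been taken. Blum, Morgenstern, Sharma and Smith showed that differentially private public counters prevent this: with $n$ players and $m$ resources, greedy play comes within a polylogarithmic factor of the optimal welfare.

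We give a short, self-contained proof. One charging argument shows that a counter which advances once per $K$ users gives competitive ratio $K+1$. One telescoping product and Markov's inequality show that biased coins provide such a counter privately. The resulting ratio is $O(\log(nm/\gamma)/\eps)$ with probability $1-\gamma$ under $(\eps,0)$-privacy, and $O(\log(nm/\delta)/\eps)$ with certainty under $(\eps,\delta)$-privacy. The original theorem states the minimum of two bounds. We obtain both with high probability, and the first with certainty. We also show that the second cannot always hold with certainty, and that our mechanism attains it whenever any mechanism does.
\end{abstract}

\section{Introduction}

Consider firms that enter markets one after another, where each market is worth less to later entrants. A regulator who sees every decision could steer firms away from crowded markets by publishing how many have entered each one. Exact figures, however, would expose the decisions themselves. Blum, Morgenstern, Sharma and Smith~\cite{BMSS} proved that the regulator can publish differentially private figures and still secure a polylogarithmic approximation to the best social welfare.

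In this work we reprove their theorem from first principles. The simplification comes from asking very little of the published figures. A counter never has to be close to the true count. It only has to stay below the true count and advance once for every few users. The whole argument is Lemmas~\ref{lem:charge}--\ref{lem:accuracy} and Proposition~\ref{prop:sure}, and it relies on no outside result. We first recall the setting of~\cite{BMSS}.

\subsection{Game Model}

There are $m$ resources and $n\ge2$ players, numbered in their order of arrival, which is arbitrary. Resource $r$ has a non-increasing value curve $V_r:\{0,1,2,\dots\}\to\mathbb{R}_{\ge0}$. Player $i$ picks one resource $r_i$ from a nonempty private set $A_i\subseteq[m]$. Writing $x_{i,r}$ for the number of players before $i$ who picked $r$, her utility is $V_{r_i}(x_{i,r_i})$. The social welfare $\SW$ is the sum of the utilities, and $\OPT$ is the largest welfare of any feasible allocation.

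\paragraph{Illustrative Example}
Let one resource be worth $1$ to its first user and nothing afterwards, and let another be worth $1/2$ to every user. Players who believe both are untouched all take the first, for welfare $1$ against an optimum of $(n+1)/2$. If the first counter moves from $0$ to $1$ after $K$ users, everyone else switches. The size of the counter's error plays no further role.

\subsection{Information Model}

Before player $i$ moves, a mechanism posts a number $y_{i,r}$ for each resource $r$. These numbers depend on the earlier choices and on the mechanism's coins. The mechanism knows $n$ and $m$, but not the sets $A_i$ or the value curves. To allow fractional or negative displays, extend each $V_r$ in any way to a non-increasing function on $\mathbb{R}$ that is constant on $(-\infty,0]$. Our own counters display nonnegative integers.

\subsection{Players' Behavior}

A \emph{greedy} player picks an $r\in A_i$ maximizing $V_r(y_{i,r})$, with ties broken arbitrarily. A run of greedy play has \emph{competitive ratio at most $R$} if $\OPT\le R\cdot\SW$. We say that a guarantee holds \emph{surely} if it holds for every outcome of the mechanism's coins.

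\subsection{Statement of Main Results}\label{sec:results}

In asymptotic statements we take $\eps\le1$ and $0<\delta<1$, and $\log z$ means $\max\{1,\ln z\}$. The main theorem of~\cite{BMSS} (Theorem~5 there) asserts that some $(\eps,\delta)$-private mechanism gives every game competitive ratio $O(B)$, where
\begin{equation}\label{eq:B}
B=\min\{B_1,B_2\},\qquad
B_1=\frac{\log n\,\log(nm/\delta)}{\eps},\qquad
B_2=\frac{m\log n\,\log\log(1/\delta)}{\eps}.
\end{equation}
It rests on the statement that $(\alpha,\beta)$-accurate underestimating counters give ratio $O(\alpha\beta)$ (Theorem~4 there).

We prove the latter with an explicit constant (Theorem~\ref{thm:greedy}). We then obtain ratio $O(\log(nm/\gamma)/\eps)$ with probability $1-\gamma$ under pure privacy, and ratio $O(\log(nm/\delta)/\eps)$ surely under $(\eps,\delta)$-privacy (Theorem~\ref{thm:main}). The first gives $O(B)$ with high probability and in expectation. The second improves on $B_1$ by a factor of $\log n$.

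The term $B_2$ needs a qualification. By the convention of~\cite{BMSS}, a bound stated without a probability is meant to hold surely. Read that way, the bound $O(B_2)$ is false for very small $\delta$ (Theorem~\ref{thm:lower}). Our mechanism surely achieves $O(B)$ in every range of parameters in which any mechanism does (Corollary~\ref{cor:original}).

\subsection{Related Work}

The model, and the division of the proof into a welfare bound and a private counter, come from~\cite{BMSS}. Their welfare bound compares actual with perceived values, builds a reweighted bipartite graph, identifies greedy play with a greedy matching in it by an induction that uses monotone counters, and applies a matching theorem. Lemma~\ref{lem:charge} replaces these steps and needs no monotonicity. It combines the grouping of users in their Lemma~1 with the classical charging argument for greedy allocation~\cite{FNW,LLN}, familiar also from vertex-weighted online matching~\cite{AGKM}.

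For counting, Blum et al.\ use the binary tree mechanism~\cite{DNPR,CSS} and a two-phase mechanism, FTSum, that combines it with the sparse vector technique~\cite{DNRRV,HR}. They then shift the output down and make it monotone. None of this is needed here, though we borrow their idea of trading failure probability for $\delta$.

Our counter is built from two known ideas. Dwork, Naor, Reingold and Rothblum~\cite{DNRR} cut a stream into blocks of logarithmic weight by restarting a noisy threshold test. Epasto et al.~\cite{Epasto} use such blocks to count with small relative error and logarithmic additive error. Separately, Durfee~\cite[Lemma~3.3]{Durfee} found a closed form for the output probabilities of the threshold test with Gumbel noise, and noted that the test is an iterated exponential mechanism. Each of our blocks is an instance of that test, and \eqref{eq:block} below is his formula.

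The improved order of the ratio could also be reached by inserting the counters of~\cite{DNRR,Epasto} into Theorem~4 of~\cite{BMSS}, which is the shortest earlier route we know. That route keeps the matching argument and adds the privacy and accuracy analyses of the threshold test, their composition over blocks and resources, and the passage to adaptive players. What we contribute is a direct argument. We display only the number of blocks, so no noisy sums are needed. We also compute the probability of the entire transcript, which deals with composition and adaptivity at once.

\section{Privacy-preserving public counters}

A \emph{strategy} $d_i$ maps the announcements $y_1,\dots,y_i\in\mathbb{R}^m$ to a resource. A profile $d=(d_1,\dots,d_n)$ and a mechanism together determine a distribution $\prob_d$ on $(y_1,\dots,y_n)$. Both definitions below are from~\cite{BMSS}.

\begin{definition}
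A mechanism is \emph{$(\eps,\delta)$-private} if $\prob_d(S)\le e^{\eps}\,\prob_{d'}(S)+\delta$ for every set $S$ of announcement sequences and all profiles $d,d'$ that differ in one player's strategy.
\end{definition}

This notion is adaptive, since later players react to the announcements. Randomized strategies are covered by conditioning on the players' own coins.

\begin{definition}
A mechanism is an \emph{$(\alpha,\beta,\gamma)$-underestimator}, for $\alpha\ge1$ and $\beta\ge0$, if under every profile, with probability at least $1-\gamma$, we have $x_{i,r}/\alpha-\beta\le y_{i,r}\le x_{i,r}$ for all $i,r$. We omit $\gamma$ when the inequalities hold surely.
\end{definition}

We work with the following form of accuracy. For an integer $K\ge1$, a run \emph{keeps pace $K$} if
\begin{equation}\label{eq:pace}
\lfloor x_{i,r}/K\rfloor\;\le\; y_{i,r}\;\le\; x_{i,r}\qquad\text{for all } i,r.
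\end{equation}

\section{Resource Sharing}

\subsection{Privacy-preserving public counters and greedy play}

\begin{theorem}\label{thm:greedy}
With an $(\alpha,\beta)$-underestimator, every game has competitive ratio at most $\lceil\alpha(\beta+1)\rceil+1$. For $\beta\ge1$ this is $O(\alpha\beta)$.
\end{theorem}

The theorem follows from a statement about a single run.

\begin{lemma}\label{lem:charge}
If a run of greedy play keeps pace $K$, then $\OPT\le(K+1)\,\SW$.
\end{lemma}

\begin{proof}
Call a pair $(r,k)$ a \emph{slot}, of value $V_r(k)$. In the run, player $i$ \emph{fills} the slot $(r_i,x_{i,r_i})$. The slots of each resource are filled in order, and $\SW$ is the total value of the filled slots. An optimal allocation gives the players distinct slots $(o_i,k_i)$ with $o_i\in A_i$. Those optimal slots that are filled in the run have total value at most $\SW$.

If $(o_i,k_i)$ is never filled, then $k_i\ge x_{i,o_i}\ge y_{i,o_i}$, and so
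\[
V_{o_i}(k_i)\;\le\;V_{o_i}(y_{i,o_i})\;\le\;V_{r_i}(y_{i,r_i})\;\le\;V_{r_i}\bigl(\lfloor x_{i,r_i}/K\rfloor\bigr),
\]
where the middle step is the greedy choice. Charge player $i$ to the filled slot $(r_i,\lfloor x_{i,r_i}/K\rfloor)$. Users of the same resource have different counts $x_{i,r_i}$, so each slot is charged at most $K$ times. The unfilled optimal slots therefore have total value at most $K\cdot\SW$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:greedy}]
Replace negative displays by $0$, which changes no player's choice, and let $K=\lceil\alpha(\beta+1)\rceil$. If $q=\lfloor x_{i,r}/K\rfloor\ge1$, then $y_{i,r}\ge q(\beta+1)-\beta\ge q$. So every run keeps pace $K$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\eps>0$ and $\gamma,\delta\in(0,1)$.
\begin{enumerate}
\item[(a)] There is an $(\eps,0)$-private mechanism under which every game has competitive ratio at most $2+\frac{18}{\eps}\ln\frac{2nm}{\gamma}$ with probability at least $1-\gamma$.
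\item[(b)] There is an $(\eps,\delta)$-private mechanism under which every game surely has competitive ratio at most $\min\bigl\{n+1,\;20+\frac{18}{\eps}\ln\frac{4nm}{\delta}\bigr\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Section~\ref{sec:counter} gives an $(\eps,0)$-private counter that keeps pace $K=\lceil\frac{18}{\eps}\ln\frac{2nm}{\gamma}\rceil$ with probability at least $1-\gamma$ (Lemmas~\ref{lem:privacy} and~\ref{lem:accuracy}). Lemma~\ref{lem:charge} then yields (a). For (b), use the variant in Proposition~\ref{prop:sure} with $\gamma=\delta/(1+e^\eps)\ge\delta/(2e^\eps)$. It surely keeps pace $K$. It also keeps pace $n$, because $x_{i,r}<n$.
\end{proof}

\subsection{Comparison with the original bounds}

A sure guarantee has to pay for $\log(1/\delta)$. The next theorem is used only for the comparison with~\eqref{eq:B}, and its proof is in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
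Let $m\ge2$. If an $(\eps,\delta)$-private mechanism surely has competitive ratio at most $R$ in every game with $n$ players and $m$ resources, then $R\ge\frac14\min\bigl\{n,\frac1\eps\ln\frac1{n\delta}\bigr\}$.
\end{theorem}

For $m=2$, $\eps=1$ and $\delta=e^{-n}/n$, this gives $R\ge n/4$, while $B_2=O(\log^2n)$. The discrepancy can be traced to Corollary~2 of~\cite{BMSS}. The error proved for FTSum grows with $\log(n/\gamma)$, and removing the failure probability requires $\gamma\le\delta$. This leaves a term $\log(1/\delta)$ that the corollary omits.

\begin{corollary}\label{cor:original}
With $B,B_1$ as in~\eqref{eq:B}, the following hold for all games.
\begin{enumerate}
\item Some $(\eps,0)$-private mechanism has ratio $O(B)$ except with probability $e^{-\eps B}\le 1/(nm)$. In particular $\OPT=O(B)\cdot\E[\SW]$.
\item The mechanism of Theorem~\ref{thm:main}(b) surely has ratio $O(B_1/\log n)$.
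\item That mechanism surely has ratio $O(B)$ whenever any $(\eps,\delta)$-private mechanism has this guarantee.
\end{enumerate}
\end{corollary}

\begin{proof}
Both $\eps B_1$ and $\eps B_2$ are at least $\log(nm)$. So the first claim is Theorem~\ref{thm:main}(a) with $\gamma=e^{-\eps B}$. The second is immediate. The third is trivial for $m=1$. For $m\ge2$, suppose that some mechanism surely has ratio at most $R$. Since $\ln\frac{4nm}{\delta}=\ln(4n^2m)+\ln\frac1{n\delta}$, Theorems~\ref{thm:main}(b) and~\ref{thm:lower} bound our ratio by $O(\log(nm)/\eps+R)=O(B+R)$.
\end{proof}

\section{A Private Counter from Biased Coins}\label{sec:counter}

The counter tosses one coin per resource in each round and displays the number of heads. Heads is very unlikely when the resource has had no user since its last head, and it becomes likely as users accumulate. Set
\[
\lambda=\frac{\eps}{6},\qquad M=\frac{2nm}{\gamma},\qquad K=\Bigl\lceil\frac{3\ln M}{\lambda}\Bigr\rceil .
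\]

\begin{center}
\fbox{\begin{minipage}{0.88\textwidth}
\textbf{CoinSum} (one copy for each resource $r$, with its own coins)

\smallskip
Start with $y=0$, $c=0$ and $W=M$. In round $i=1,\dots,n$:
\begin{enumerate}
\item Display $y_{i,r}=y$. If player $i$ then picks $r$, increase $c$ by $1$.
\item Set $w\gets e^{\lambda c}$ and $W\gets W+w$.
\item Toss a coin that shows heads with probability $w/W$.\\
On heads, increase $y$ by $1$ and reset $c\gets0$, $W\gets M$.
\end{enumerate}
\end{minipage}}
\end{center}

\begin{lemma}\label{lem:privacy}
CoinSum is $(\eps,0)$-private.
\end{lemma}

\begin{proof}
Let $d,d'$ differ only for player $i$. Fix a table of outcomes for all $nm$ tosses. The table determines the announcements, so it suffices to show that its probabilities under $d$ and $d'$ are within a factor $e^\eps$. Through the announcements, the table also determines every player's choice under each profile. These choices agree except possibly for player $i$.

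The probability of the table is the product of the conditional probabilities of its tosses. Cut each resource's tosses into \emph{blocks}, ending a block after every head. Consider a block whose successive values of $w$ are $w_1,\dots,w_\ell$, and put $W_j=M+w_1+\dots+w_j$. Its $j$th toss is tails with probability $W_{j-1}/W_j$. The product telescopes, and the block contributes
\begin{equation}\label{eq:block}
\frac{M}{W_{\ell-1}}\cdot\frac{w_\ell}{W_\ell}\quad\text{if it ends in heads,}\qquad\qquad
\frac{M}{W_\ell}\quad\text{otherwise.}
\end{equation}
Because $c$ is reset between blocks, changing player $i$'s choice affects at most two blocks: those containing round $i$ for her old and new resources. In each of them $c$ changes by at most $1$, so every $w_j$, and hence every $W_j$, changes by a factor in $[e^{-\lambda},e^\lambda]$. Each contribution~\eqref{eq:block} involves at most three of these numbers. The probability of the table therefore changes by a factor of at most $e^{6\lambda}=e^\eps$.
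\end{proof}

Call a toss \emph{bad} if it shows heads when $c=0$, or tails when $c\ge K$.

\begin{lemma}\label{lem:accuracy}
A run without bad tosses keeps pace $K$. Under every profile, the probability that some toss is bad is at most $\gamma$.
\end{lemma}

\begin{proof}
Without bad tosses, $c\le K-1$ between rounds, and each head occurs with $1\le c\le K$. The true count $x$ is the current value of $c$ plus its values at the $y$ earlier heads. Hence $y\le x\le Ky+K-1$, which is~\eqref{eq:pace}.

Now fix a resource and a round $i$. When $c=0$, heads has probability at most $1/M$. For the other kind of bad toss, let $Z_i$ be the value of $W$ at the end of round $i$, with $Z_0=M$. Given everything that precedes the toss, including player $i$'s choice, the expectation of $Z_i$ is
\[
\frac{Z_{i-1}}{Z_{i-1}+w}\cdot(Z_{i-1}+w)+\frac{w}{Z_{i-1}+w}\cdot M\;\le\;Z_{i-1}+M .
\]
So $\E[Z_i]\le(n+1)M\le M^2$. Tails with $c\ge K$ leaves $Z_i\ge e^{\lambda K}\ge M^3$, which has probability at most $1/M$ by Markov's inequality. A union bound over the $nm$ tosses gives $2nm/M=\gamma$.
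\end{proof}

\paragraph{Removing the Failure Probability}
The mechanism can recognize a bad toss when it happens, so it can overrule it.

\begin{prop}\label{prop:sure}
Modify CoinSum by reversing the outcome of every bad toss. The modified counter surely keeps pace $K$, and it is $(\eps,(1+e^\eps)\gamma)$-private.
\end{prop}

\begin{proof}
A reversed toss is not bad, so the first part of Lemma~\ref{lem:accuracy} applies to every run. Under any one profile, the two mechanisms run on the same coins agree until the first bad toss. Writing $\prob^*$ for the modified mechanism, we get
\[
\prob^*_d(S)\le\prob_d(S)+\gamma\le e^\eps\,\prob_{d'}(S)+\gamma\le e^\eps\,\prob^*_{d'}(S)+(1+e^\eps)\gamma. \qedhere
\]
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Extensions}

CoinSum may understate a count by a factor of $K$. If realistic displays are wanted, it is enough to change the reset value. For unit-demand players, this gives the guarantee of FTSum~\cite[Lemma~3]{BMSS} without its linear dependence on $m$. For a single counter, a guarantee of this kind appears in~\cite{Epasto}.

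\begin{prop}
For every $\alpha>1$ there is an $(\eps,0)$-private $(\alpha,L+1,\gamma)$-underestimator with $L=\lceil K/(\alpha-1)\rceil=O_\alpha(\log(nm/\gamma)/\eps)$.
\end{prop}

\begin{proof}
Start and reset $W$ at $Me^{\lambda L}$, and display $(L+1)y$. The privacy proof does not depend on the reset value. Call a toss bad if it is heads with $c\le L$ or tails with $c\ge L+K$. The bounds on $w$ and $Z_i$ in Lemma~\ref{lem:accuracy} are all multiplied by $e^{\lambda L}$, so a bad toss again occurs with probability at most $\gamma$. Otherwise $(L+1)y\le x<(L+K)(y+1)\le\alpha(L+1)(y+1)$.
\end{proof}

\section{Discussion and Open Problems}

Greedy welfare depends on how often a counter advances, and this is cheaper to guarantee than additive accuracy. Indeed, for fixed $\eps$, purely additive counters with pure privacy must have error $\Omega(\log^2n)$~\cite{BDL,HL}.

For $m\ge2$ and $\delta\le1/(n^2m)$, Theorems~\ref{thm:main} and~\ref{thm:lower} show that the best sure competitive ratio is $\Theta(\min\{n,\log(1/\delta)/\eps\})$. We have not determined the best ratio for larger $\delta$, or the best ratio in expectation. The lower bound of Cohen et al.~\cite{CLNSS} for private threshold monitoring is a natural starting point for both questions.

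\appendix
\section{A Lower Bound for Sure Guarantees}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The proof is a standard group privacy argument, and it uses only resources $1$ and $2$. We may assume $n\delta<1$. Put $k=\min\{n,\lceil\frac1\eps\ln\frac1{n\delta}\rceil\}$, so that $ke^{(k-1)\eps}\delta<1$. Let $\prob_j$ be the distribution of the announcements when the first $j$ players always pick resource $1$ and the rest always pick resource $2$. Let $S$ be the event that $y_{i,1}<1$ for all $i\le k$.

We first claim that $\prob_0(S)=1$. Otherwise $\prob_0(y_{i,1}\ge1)>0$ for some $i$. Take the game with $V_1=(1,0,0,\dots)$ and $V_2\equiv1/(2nR)$, in which player $i$ may use either resource and everyone else may use only resource $2$. With positive probability player $i$ values resource $1$ at zero and passes it over. Then $\SW=1/(2R)$ while $\OPT\ge1$, a contradiction.

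Privacy gives $\prob_j(S)\le e^\eps\,\prob_{j+1}(S)+\delta$ for each $j<k$. Therefore
\[
1=\prob_0(S)\le e^{k\eps}\,\prob_k(S)+ke^{(k-1)\eps}\delta,
\]
and so $\prob_k(S)>0$.

Finally, take the game with $V_1=(1,1,0,0,\dots)$ and $V_2\equiv1/2$, in which the first $k$ players may use either resource and the rest may use only resource $1$. Fix coins for which $S$ occurs in the experiment defining $\prob_k$. By induction, each of the first $k$ greedy players sees the same announcement as in that experiment, values resource $1$ at $1$, and picks it. Then $\SW\le2$ while $\OPT\ge k/2$, so $R\ge k/4$.
\end{proof}

\end{document}
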